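# Universal structure factor of dense random-organizing systems up to stretched-exponential scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles that exchange short-range random kicks are predicted to develop a long-range structure controlled by the correlation $c$ between the two kicks of a pair, and to become hyperuniform at $c=-1$. This prediction rests on linearizing a fluctuating hydrodynamic equation. Here, we prove it for the nonlinear particle dynamics at high density $n$, in every dimension $d\ge2$. We consider discrete-time Gaussian kicks with smooth, isotropic, linearly stable kernels, starting from uniformly random positions. In a box of side $L$, at all times $nL^2\le t\le\exp(n^\gamma)$ with $\gamma>0$ fixed, the structure factor equals its linearized value up to a *relative* error $n^{-\gamma}$, uniformly in the wave vector and in $c\in[-1,0]$. Reciprocal kicks therefore give $S(k)\asymp|k|^2$ and a surface law for number fluctuations on lengths that can exceed every power of the density. The proof rests on a gradient contraction that comes from the exchangeability of the particles and needs no convexity, reversibility, or knowledge of a stationary measure.

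---

Hyperuniform systems have anomalously small density fluctuations at long wavelengths [1]. They arise in several models driven by local noise, including random organization (RO) [2], biased random organization (BRO) [3], and stochastic gradient descent (SGD) on a pair energy [4]. Hexner and Levine traced the law $S(k)\sim k^2$ in the active phase to conservation of the center of mass [5] (see also [6]). Anand, Zhang, and Martiniani [7] placed all three systems in one generalized model with pairwise correlated Gaussian noise. By extending Dean's method [8] and linearizing, they obtained
$$
S(k)/S_0=(1+c)+[M(1+c)-c]\,k^2/k_0^2+O(k^4), \tag{1}
$$
with constants $S_0,k_0,M$ independent of $c$, in agreement with their simulations.

The linearization is delicate. At $c=-1$, the longest mode of a box of side $L$ should have $S\sim L^{-2}$. Any additive correction independent of $L$, of however high an order in the inverse density, would eventually overwhelm it. The dynamics is also irreversible [9], and its stationary measure is unknown. Exact hyperuniform structure factors are known for lattice mass-transport models, whose linear update rules give closed moment equations [10]. Rigorous fluctuation theories for weakly interacting particles reach high order [11] and long times [12], but they concern independent noise in a fixed mean-field setting. To our knowledge, none of these results answers two basic questions. Does Eq. (1) hold for the particles themselves? What prevents the discarded terms from destroying hyperuniformity?

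Here, we answer both for the generalized model, in discrete time and with smooth, linearly stable kernels. At high density, and for sizes and times up to a stretched exponential of the density, we show that the discarded terms are small *compared with the prediction* at every wave vector.

### Setup

Consider $N$ particles in $\mathbb T=(\mathbb R/L\mathbb Z)^d$, $d\ge2$, with density $n=N/L^d$. The interaction range is the unit of length. The initial positions are independent and uniform, and the configuration $X^t=(X^t_1,\dots,X^t_N)$ evolves by
$$
X_i^{t+1}=X_i^t-\frac1n\sum_{j\ne i}\nabla V(X_i^t-X_j^t)+\frac1{\sqrt n}\sum_{j\ne i}\Lambda(X_i^t-X_j^t)^{1/2}\,\xi_{ij}^t. \tag{2}
$$
The $\xi^t_{ij}$ are jointly Gaussian standard vectors. They are independent, except that $\mathbb E[\xi_{ij}^t\otimes\xi_{ji}^t]=cI$ with $c\in[-1,0]$.

We assume throughout that $V$ and $\Lambda$ are smooth and supported in the unit ball, that $V$ is radial, and that the matrix $\Lambda$ is positive semidefinite with
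$$
\Lambda(Oy)=O\Lambda(y)O^{\mathsf T}\ \text{ for orthogonal }O,\qquad \int\Lambda=sI,\quad s>0 .
$$

Eq. (2) is the Euler–Maruyama scheme used in [7] to simulate the generalized model, with a time step proportional to $1/n$. RO corresponds to $V=0$ with scalar $\Lambda$, while BRO and SGD correspond to $\Lambda\propto\nabla V\otimes\nabla V$. The jumps and cusps of the kernels in [7] must be smoothed, over an arbitrarily thin fixed layer.

Writing $\hat f(k)=\int fe^{-ik\cdot y}dy$, define
$$
\theta(k)=|k|^2\hat V(k)+\tfrac12\,k\cdot\hat\Lambda(k)k,\qquad m(k)=e^{-s|k|^2/2}\,(1-\theta(k)).
$$
The linearized dynamics multiplies mode $k$ by $m(k)$ at each step. We call the system *linearly stable* if
$$
\sup_{k\ne0}\frac{\theta(k)^2-2\theta(k)}{e^{s|k|^2}-1}<1. \tag{3}
$$
Equivalently, $1-m(k)^2$ is at least a constant times $\min(|k|^2,1)$.

Condition (3) always holds for RO, because then $|\theta|\le s|k|^2/2$ and $\theta>0$ for small $k\neq0$. It also holds whenever the continuous-time relaxation rate $\theta+s|k|^2/2$ is at least a constant times $|k|^2$ and the step is short enough that $\theta\le2$.

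### Universal structure factor

For $k\in(2\pi/L)\mathbb Z^d\setminus\{0\}$, let $\rho_k(x)=\sum_ie^{ik\cdot x_i}$ and $S_t(k)=\mathbb E|\rho_k(X^t)|^2/N$. Define
$$
S_{\rm lin}(k)=\frac{e^{s|k|^2}-1+c\,k\cdot\hat\Lambda(k)k}{e^{s|k|^2}-(1-\theta(k))^2}. \tag{4}
$$

**Theorem 1.** *Assume (3). There are $\gamma>0$ and $C$, depending only on $d,V,\Lambda$, such that for all $n\ge C$, $L\ge C$, $c\in[-1,0]$ and $nL^2\le t\le\exp(n^\gamma)$,*
$$
\sup_{k\ne0}\left|\frac{S_t(k)}{S_{\rm lin}(k)}-1\right|\le n^{-\gamma}.
$$

Eq. (4) is affine in $c$. Its expansion at small $k$ is Eq. (1), with $S_0=s/[2(s+\hat V(0))]$. The constants $k_0$ and $M$ depend on the time step. Replacing $(V,\Lambda)$ by $(hV,h\Lambda)$ and letting $h\to0$ in Eq. (4) recovers the full structure factor of [7].

We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $d,V,\Lambda$.

**Corollary 1.** *Under the hypotheses of Theorem 1, $S_t(k)\asymp(1+c)+\min(|k|^2,1)$. The number $N_R$ of particles in a ball of radius $1\le R\le L/4$ satisfies*
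$$
\operatorname{Var}N_R\asymp n\left[(1+c)R^d+R^{d-1}\right].
$$

Thus the crossover in $S$ occurs at $|k|\asymp\sqrt{1+c}$, and reciprocal kicks give the class I surface law up to the size of the box.

### Contraction from exchangeability

Variance bounds independent of system size often follow from a contraction of gradients, as in the method of Bakry and Émery [13]. That contraction usually requires convexity, which is absent here. We recover it for *symmetric* observables, those invariant under relabeling the particles. (Symmetries have been used to improve variance bounds for log-concave measures in [14].)

Let $P$ be the transition operator of Eq. (2), and put $u_x=n^{-1}\sum_i\delta_{x_i}-dy$. Let $\|u_x\|_*$ be the supremum of $|u_x(f)|$ over 1-Lipschitz functions $f$ supported in a unit ball. Call $x$ *good* if $\|u_x\|_*\le\delta$, where $\delta$ is a negative power of $n$ fixed in the Supplementary Information (SI Sec. A).

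**Theorem 2.** *Assume (3). There is $\kappa>0$ such that the following holds for all $n,L\ge C$ and $c\in[-1,0]$. Let $x$ be good, let $X$ be the configuration one step later, and let $G$ be smooth and symmetric. With $\mathcal D=\sum_i\mathbb E|\nabla_iG(X)-\mathbb E\nabla_iG(X)|^2$,*
$$
|\nabla PG(x)|^2+\kappa\,\mathcal D\le\mathbb E|\nabla G(X)|^2, \tag{5}
$$
$$
\operatorname{Var}G(X)\lesssim(1+c)\,\mathbb E|\nabla G(X)|^2+\mathcal D. \tag{6}
$$

One step of the noise can exchange two neighbors, so a symmetric observable must respond similarly to both. Its mean gradient is therefore close to a smooth vector field, on which the linearized dynamics acts. Every error in this approximation is a small fraction of $\mathcal D$ (SI Sec. B).

At $c=-1$, Eqs. (5) and (6) say that the variance produced in a step is paid for by the decrease of the gradient. Summing over time gives a Poincaré inequality.

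**Corollary 2.** *Under the hypotheses of Theorem 1 with $c=-1$, every smooth symmetric $F$ satisfies*
$$
\mathbb E\operatorname{Var}\big(F(X^t)\mid X^0\big)\lesssim\mathbb E|\nabla F(X^t)|^2+e^{-n^\gamma}\|F\|_\infty^2 .
$$

To obtain the sharp constant for all $c$, we apply Theorem 2 to the nonlinear remainder (SI Secs. E and F). This gives a quantitative analogue of the Boltzmann–Gibbs principle [15]. The required decay in time comes from Schonbek's Fourier splitting method [16].

### Flatness of the energy landscape

Ref. [7] measures flatness by the trace of the Hessian of $U=\sum_{i<j}V(x_i-x_j)$. It predicts an affine dependence on $c$ by inserting the small-$k$ law into an integral over all $k$. Since Theorem 1 covers all wave vectors, it justifies this conclusion.

**Corollary 3.** *Under the hypotheses of Theorem 1,*
$$
\frac1N\,\mathbb E\operatorname{Tr}\nabla^2U(X^t)=L^{-d}\sum_{k\ne0}|k|^2\hat V(k)\,[1-S_{\rm lin}(k)]+O(n^{-\gamma}),
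$$
*and the main term is affine in $c$.*

We close with the limits of these results. We do not take $L\to\infty$ or $t\to\infty$ at fixed density. In those limits, rare depleted regions appear, where Theorem 2 does not apply. The density threshold is not explicit, and we do not treat discontinuous kernels, non-Gaussian kicks, or continuous time. Within its range, Theorem 1 shows that nonlinearity creates no floor under the structure factor of reciprocal kicks, at any order in the inverse density.

---

# Supplementary Information

## A. Good configurations

**Parameters.** Since $\theta$ is bounded, (3) gives $\kappa\in(0,\frac14]$ and an integer $\ell\ge2$ such that
$$
\theta(q)^2-2\theta(q)\le(1-2\kappa)\sum_{j=1}^{\ell}\frac{(s|q|^2)^j}{j!}\quad\text{for all }q. \tag{S1}
$$
It also gives $|m(q)|\le e^{-c_0|q|^2}$ for some $c_0\in(0,1]$. Define $\delta,\varepsilon,\gamma$ by
$$
\delta^{2d+4}=n^{-1/8},\qquad \varepsilon^{d+\ell+3}=\delta,\qquad n^{-(3d+10)\gamma}=\varepsilon .
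$$
We always take $n$ and $L$ larger than a constant. Complex observables are handled through their real and imaginary parts.

**Riemann sums.** A partition of unity gives
$$
|u_x(f)|\lesssim\|u_x\|_*\int\sup_{B(y,2)}(|f|+|\nabla f|)\,dy. \tag{S2}
$$
If $x$ is good, every ball of fixed radius therefore contains $\asymp n$ particles. Put
$$
[f](y)=\max_{j\le2}\sup_{B(y,4)}|\nabla^jf|,\qquad \|f\|_\#^2=n\int[f]^2 .
$$
For good $x$, Sobolev embedding gives $\sum_i[f](x_i)^2\lesssim\|f\|_\#^2\lesssim n\|f\|_{H^{d+2}}^2$.

**One step.** Write $\Lambda_{ij}=\Lambda(x_i-x_j)$, and likewise for $V$ and derivatives. One step from $x$ gives $X=x+\beta+Z$. Here $Z=\mathsf C^{1/2}W$, the vector $W$ is standard Gaussian in $\mathbb R^{Nd}$, and
$$
\beta_i=-\frac1n\sum_{j\ne i}\nabla V_{ij},\qquad \mathsf C_{ii}=\frac1n\sum_{j\ne i}\Lambda_{ij},\qquad \mathsf C_{ij}=\frac cn\Lambda_{ij}\quad(i\neq j).
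$$
For good $x$, we have $\beta_i=O(\delta)$ and $\mathsf C_{ii}=sI+O(\delta)$.

For $w=(w_1,\dots,w_N)$ and $0<r\le1$, define
$$
\mathcal E(w)=\frac1n\sum_{|x_i-x_j|\le1}|w_i-w_j|^2,\qquad |w|_r^2=\frac1N\sum_{|q|\le r}\Big|\sum_ie^{iq\cdot x_i}w_i\Big|^2,
$$
where $q\in(2\pi/L)\mathbb Z^d$. An *$r$-test field* is a vector field $\phi$ with frequencies $|q|\le r$ and $n\|\phi\|_2^2\le1$. Then $|w|_r$ is the supremum of $|\sum_i\phi(x_i)\cdot w_i|$ over $r$-test fields.

**Lemma 1.** *Let $x$ be good.*

*(a) $\langle w,\mathsf Cw\rangle\asymp(1+c)|w|^2+\mathcal E(w)$.*

*(b) There is a smooth field $\tilde w$ with $n\|\tilde w\|_2^2\lesssim|w|^2$ and*
$$n\|\nabla\tilde w\|_{H^{d+2}}^2+\sum_i\sup_{B(x_i,2)}|w_i-\tilde w|^2\lesssim\mathcal E(w).$$

*(c) $|w|_r\lesssim|w|$ and $|w|^2\lesssim r^{-2}\mathcal E(w)+|w|_r^2$.*

*Proof.* Enlarging the range 1 in $\mathcal E$ to any fixed range changes it by a bounded factor. To see this, join two particles through a chain of small adjacent cubes and average over the intermediate particles.

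Fix a smooth radial probability density $\vartheta$ supported in the unit ball, and let $\vartheta_\varepsilon$ be its rescaling to radius $\varepsilon$. Put
$$
\pi_i(y)=\frac{\vartheta_\varepsilon(y-x_i)}{\sum_j\vartheta_\varepsilon(y-x_j)},\qquad w^\varepsilon=\sum_i\pi_iw_i .
$$
Let $\tilde w$ be the same average with $\vartheta$ in place of $\vartheta_\varepsilon$. Its weights sum to one, and they and their derivatives are $O(1/n)$. Cauchy–Schwarz gives (b).

For (a), write
$$
\langle w,\mathsf Cw\rangle=(1+c)\sum_iw_i\cdot\mathsf C_{ii}w_i+|c|\,\mathcal Q_\Lambda(w),\qquad \mathcal Q_\Lambda(w)=\frac1{2n}\sum_{i,j}(w_i-w_j)\cdot\Lambda_{ij}(w_i-w_j).
$$
Since $\mathcal Q_\Lambda\lesssim\mathcal E\lesssim|w|^2$, it suffices to show $\mathcal Q_\Lambda\gtrsim\mathcal E$. By (S2), $n\int\pi_i=1+O(\varepsilon)$. Replacing $\Lambda_{ij}$ by $n^2\iint\pi_i(y)\pi_j(z)\Lambda(y-z)$ thus gives
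$$
\mathcal Q_\Lambda(w)=n\langle w^\varepsilon,(sI-\hat\Lambda)w^\varepsilon\rangle_{L^2}+ns\int\sum_i\pi_i|w_i-w^\varepsilon|^2+O(\varepsilon\mathcal E(w)).
$$
The multiplier $sI-\hat\Lambda(q)=\int\Lambda(y)(1-\cos q\cdot y)\,dy$ is comparable to $\min(|q|^2,1)I$. Both statements also hold for a smooth, compactly supported, radial scalar kernel $\Lambda'\ge0$ that is positive on the closed unit ball. For that kernel, $\mathcal Q_{\Lambda'}\gtrsim\mathcal E$. Comparing the two expansions proves (a).

The first bound in (c) follows from $\|\phi\|_\#\lesssim1$ for test fields. For the second, let $\phi$ be the projection of $\tilde w$ onto frequencies $|q|\le r$. By (b), $\sum_i|w_i-\phi(x_i)|^2\lesssim r^{-2}\mathcal E(w)$ and $n\|\phi\|_2^2\lesssim|w|^2$. Hence
$$
|w|^2=\sum_iw_i\cdot\phi(x_i)+\sum_iw_i\cdot(w_i-\phi(x_i))\lesssim|w|\big(|w|_r+r^{-1}\mathcal E(w)^{1/2}\big).\qquad\square
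$$

## B. One step of the dynamics

Fix a good $x$ and a smooth symmetric $G$. Expanding $G$ in a Fourier series shows that $PG$ is smooth, even where $\mathsf C$ is singular. Write
$$
g_i=\nabla_iG(X),\quad \bar g_i=\mathbb Eg_i,\quad \sigma_i^2=\mathbb E|g_i-\bar g_i|^2,\quad H_{ji}=\mathbb E[\nabla_j\otimes\nabla_iG(X)],
$$
so that $\mathcal D=\sum_i\sigma_i^2$. The vector $\zeta_i=\mathsf C_{ii}^{-1/2}Z_i$ is standard Gaussian. Define
$$
J_i(a)=\exp\Big(\frac{a\cdot\zeta_i}{\sqrt s}-\frac{|a|^2}{2s}\Big),\qquad \Gamma_i(y)=\mathbb E[g_iJ_i(y-x_i)].
$$
On $B(x_i,4)$, the field $\Gamma_i-\bar g_i$ and its derivatives of any fixed order are $O(\sigma_i)$. Since $J_i$ generates the Hermite polynomials, Bessel's inequality gives
$$
\sum_{\alpha\ne0}\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha\Gamma_i(x_i)|^2\le\sigma_i^2. \tag{S3}
$$

**Lemma 2 (exchange).** *For every $i$, summing over $j\ne i$ with $|x_j-x_i|\le3$,*
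$$
\frac1n\sum_j\Big(|\bar g_j-\Gamma_i(x_j)|^2+|H_{ii}+cH_{ji}-\nabla\Gamma_i(x_i)|^2\Big)\lesssim\delta^2\sigma_i^2 .
$$

*Proof.* Fix $j$, and lift the positions to $\mathbb R^d$ so that $a=x_j-x_i$ has length at most 3. Let $e$ be the $Nd\times d$ matrix with block $I$ at $i$, block $-I$ at $j$, and zeros elsewhere.

*The exchange direction is accessible to the noise.* The matrix $y=e-\mathsf Ce/s$ has blocks $O(\delta)$ at $i$ and $j$, blocks $O(1/n)$ at $O(n)$ nearby particles, and no others. Hence $|y|\lesssim\delta$. Its blocks sum to
$$-(1+c)(\mathsf C_{ii}-\mathsf C_{jj})/s=O((1+c)\delta).$$
Subtracting from $w$ its average over the nearby particles and using Lemma 1(a), we get
$$
|y^{\mathsf T}w|\lesssim\delta\,\mathcal E(w)^{1/2}+(1+c)\delta|w|\lesssim\delta|\mathsf C^{1/2}w| .
$$
Thus $y=\mathsf C^{1/2}y'$ with $|y'|\lesssim\delta$. The matrix $\hat e=\mathsf C^{1/2}e/s+y'$ then satisfies
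$$
\mathsf C^{1/2}\hat e=e,\qquad \hat e^{\mathsf T}W=\frac{Z_i-Z_j}{s}+y'^{\mathsf T}W,\qquad \hat e^{\mathsf T}\hat e=\frac2sI+O(\delta). \tag{S4}
$$

*Exchanging the particles.* Put $v=X_i-X_j$. The map $W\mapsto W-\hat ev$ exchanges $X_i$ and $X_j$ and fixes all other particles. It is an affine involution, so it preserves Lebesgue measure. By the symmetry of $G$,
$$
\bar g_j=\mathbb E[g_iJ],\qquad J=\exp\big(v\cdot\hat e^{\mathsf T}W-\tfrac12|\hat ev|^2\big),\qquad \mathbb EJ=1 .
$$
Now $v=-a+Z_i-Z_j+O(\delta)$. By (S4), $\log J$ equals $a\cdot(\zeta_i-\zeta_j)/\sqrt s-|a|^2/s$ plus a quadratic polynomial with coefficients $O(\delta)$ in $O(1)$ Gaussian variables of bounded variance. Therefore $\|J-J_i(a)J_j(-a)\|_{L^2}\lesssim\delta$, and
$$
\bar g_j-\Gamma_i(x_j)=\mathbb E[(g_i-\bar g_i)Y_j]+O(\delta\sigma_i),\qquad Y_j=J_i(a)\big(J_j(-a)-1\big).
$$

We have $\mathbb EY_j^2=O(1)$. For $j\ne l$, the expectation $\mathbb EY_jY_l$ is a smooth function of the cross-covariances of $\zeta_i,\zeta_j,\zeta_l$ and vanishes with them, so it is $O(1/n)$. The Gram matrix of the $O(n)$ variables $Y_j$ thus has bounded norm, which gives
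$$\sum_j|\mathbb E(g_i-\bar g_i)Y_j|^2\lesssim\sigma_i^2 .$$
Since $1/n\le\delta^2$, the first estimate follows.

*Second derivatives.* Gaussian integration by parts and (S4) give
$$
H_{ii}-H_{ji}=\mathbb E[\hat e^{\mathsf T}W\otimes g_i]=\nabla\Gamma_i(x_i)-s^{-1/2}\,\mathbb E[\zeta_j\otimes g_i]+O(\delta\sigma_i).
$$
The same Gram argument gives $\sum_j|\mathbb E[\zeta_j\otimes g_i]|^2\lesssim\sigma_i^2$. Finally, any smooth $f$ satisfies
$$\operatorname{Var}f(X)\ge|\mathbb E[Wf(X)]|^2=\langle\mathbb E\nabla f,\mathsf C\,\mathbb E\nabla f\rangle .$$
Applied to the components of $\nabla_iG$, this yields $(1+c)\sum_j|H_{ji}|^2\lesssim\sigma_i^2$. Writing $H_{ii}+cH_{ji}=(H_{ii}-H_{ji})+(1+c)H_{ji}$ completes the proof. $\square$

**A global field.** Let $\Gamma=\sum_j\pi_j\bar g_j$. On $B(x_i,2)$, the difference $\Gamma-\bar g_i$ is a ratio with numerator $n^{-1}\sum_j\vartheta_\varepsilon(\cdot-x_j)(\bar g_j-\bar g_i)$.

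By Lemma 2 and (S2), this numerator equals $\vartheta_\varepsilon*(\Gamma_i-\bar g_i)$ up to $O(\delta\varepsilon^{-d-\ell-2}\sigma_i)=O(\varepsilon\sigma_i)$ in $C^{\ell+1}$. The denominator is $1+O(\varepsilon)$ in the same norm. Removing the mollifier costs $O(\varepsilon\sigma_i)$, so
$$
\|\Gamma-\Gamma_i\|_{C^{\ell+1}(B(x_i,2))}\lesssim\varepsilon\sigma_i. \tag{S5}
$$
It follows that $\|\nabla\Gamma\|_\#^2\lesssim\mathcal D$ and $\|\Gamma\|_\#^2\lesssim\mathbb E|g|^2$. Lemma 2 also gives $\mathcal E(\bar g)\lesssim\mathcal D$. Summing (S3) over $i$ and using (S5), (S2), and Plancherel's theorem, we obtain
$$
n\Big\langle\Gamma,\sum_{j=1}^\ell\frac{(-s\Delta)^j}{j!}\Gamma\Big\rangle_{L^2}\le(1+C\varepsilon)\mathcal D. \tag{S6}
$$

**Proof of Theorem 2.** Differentiating the mean and covariance of $X$ gives $\nabla PG(x)=\bar g+B$, where
$$
\langle w,B\rangle=\frac1{2n}\sum_{i\ne j}(w_i-w_j)\cdot\big[-\nabla^2V_{ij}(\bar g_i-\bar g_j)+\nabla\Lambda_{ij}:(H_{ii}+cH_{ji})\big].
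$$
The colon contracts the matrix indices of $\Lambda$. By Lemma 2 and (S5), at a cost $O(\varepsilon\sqrt{\mathcal E(w)\mathcal D})$ we may replace the bracket by $F(x_i,x_j)$, where
$$
F(y,z)=-\nabla^2V(y-z)(\Gamma(y)-\Gamma(z))+\nabla\Lambda(y-z):\nabla\Gamma(y).
$$
Since $\int\nabla^2V=0$ and $\int\nabla\Lambda=0$,
$$
\tfrac12\int[F(y,z)-F(z,y)]\,dz=\nabla^2V*\Gamma+\tfrac12\nabla\sum_{a,b}\Lambda_{ab}*\partial_a\Gamma_b=-\Theta\Gamma .
$$
Here $\Theta$ is the Fourier multiplier $\theta(q)\,q\otimes q/|q|^2$. We used that $\hat\Lambda(q)q$ is parallel to $q$, by isotropy.

Replacing sums by integrals with (S2), we get $\sum_i|B_i+\Theta\Gamma(x_i)|^2\lesssim\varepsilon^2\mathcal D$. For smooth $\phi$, we likewise get
$$
|B|^2=n\|\Theta\Gamma\|_2^2+O(\varepsilon\mathcal D),\qquad \sum_i\phi(x_i)\cdot B_i=-n\int\phi\cdot\Theta\Gamma+O\big(\varepsilon\|\nabla\phi\|_\#\sqrt{\mathcal D}\big). \tag{S7}
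$$
Only $\nabla\phi$ enters the last error, because the double sum contains only differences of $\phi$. In particular,
$$
|B|^2+\mathcal E(\nabla PG(x))\lesssim\mathcal D. \tag{S8}
$$

Take $\phi=\Gamma$ in (S7), and recall that $\bar g_i=\Gamma(x_i)+O(\varepsilon\sigma_i)$. Then
$$
|\nabla PG(x)|^2=\mathbb E|g|^2-\mathcal D+n\langle\Gamma,(\Theta^2-2\Theta)\Gamma\rangle_{L^2}+O(\varepsilon\mathcal D).
$$
By (S1) and (S6), the quadratic form is at most $(1-2\kappa)(1+C\varepsilon)\mathcal D$. This proves (5).

The Gaussian Poincaré inequality gives $\operatorname{Var}G(X)\le\mathbb E\langle g,\mathsf Cg\rangle$. Since $\mathbb E\,\mathcal E(g)\lesssim\mathcal E(\bar g)+\mathcal D\lesssim\mathcal D$, Lemma 1(a) proves (6). $\square$

We also need to know that the low frequencies of the gradient hardly grow.

**Lemma 3.** *For $r\le\varepsilon$, with $|g|_r$ computed at the configuration $X$,*
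$$
|\nabla PG(x)|_r\le\mathbb E|g|_r+C\varepsilon\big(r\sqrt{\mathcal D}+r^2\sqrt{\mathbb E|g|^2}\big).
$$

*Proof.* Let $\phi$ be an $r$-test field, and put $\psi=(I+\frac s2\Delta-\Theta)\phi$. This multiplier has eigenvalues $1-s|q|^2/2$ and $m(q)+O(|q|^4)$, both in $[0,1]$ for $|q|\le\varepsilon$. Hence $\psi$ is also an $r$-test field. The derivatives of order $j$ of both fields have $\#$-norm $O(r^j)$.

Write $\simeq$ for equality up to the error in the lemma. Split
$$\mathbb E[\psi(X_i)\cdot g_i]=\mathbb E\psi(X_i)\cdot\bar g_i+\mathbb E[\psi(X_i)\cdot(g_i-\bar g_i)].$$
Expand $\psi$ about $x_i$, to second order in the first term and to first order in the second. The displacements have Gaussian tails, so the remainders sum to $O(r^3|\bar g|+r^2\sqrt{\mathcal D})$. Also, $\mathbb E[Z_i\otimes g_i]=s\nabla\Gamma(x_i)+O(\varepsilon\sigma_i)$. Therefore
$$
\mathbb E\sum_i\psi(X_i)\cdot g_i\simeq\sum_i\Big[\big(\psi+\beta_i\cdot\nabla\psi+\tfrac s2\Delta\psi\big)\cdot\bar g_i+s\,\nabla\psi:\nabla\Gamma\Big](x_i).
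$$

In the term with $\beta_i$, replace $\bar g_i$ by $\Gamma(x_i)$ and put $f_a=\partial_a\psi\cdot\Gamma$. That term becomes
$$-\frac1{2n}\sum_{i,j}\nabla V_{ij}\cdot(f(x_i)-f(x_j)).$$
The corresponding integral vanishes, and the Riemann error is $O(\delta r^2\|\Gamma\|_\#+\delta r\|\nabla\Gamma\|_\#)$. So this term is $\simeq0$.

In the remaining terms, keep $\sum_i\phi(x_i)\cdot\bar g_i$, pass to integrals in the rest, and integrate by parts:
$$
\mathbb E\sum_i\psi(X_i)\cdot g_i\simeq\sum_i\phi(x_i)\cdot\bar g_i+n\int\big(\psi-\phi-\tfrac s2\Delta\psi\big)\cdot\Gamma\simeq\sum_i\phi(x_i)\cdot\bar g_i-n\int\Theta\phi\cdot\Gamma .
$$
By (S7), the last expression is $\simeq\sum_i\phi(x_i)\cdot\nabla_iPG(x)$. Take the supremum over $\phi$. $\square$

## C. Persistence of uniform density

From now on, $nL^2$ and all times are at most $\exp(n^\gamma)$. Call a quantity *moderate* if it is $O(e^{Cn^\gamma})$, and *negligible* if it is $O(e^{-n^{3\gamma}/C})$. A moderate quantity times a negligible one is negligible.

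**Linearization.** Let $p_s$ be the Gaussian density with covariance $sI$, let $\tilde f=p_s*f$, and let $\mathsf M$ be the Fourier multiplier $m$. Define
$$
b_i=\mathbb Ef(X_i)-\big[\tilde f+\beta_i\cdot\nabla\tilde f+\tfrac12(\mathsf C_{ii}-sI):\nabla^2\tilde f\big](x_i),
$$
$$
K(y,z)=-\tfrac12\nabla V(y-z)\cdot\big(\nabla\tilde f(y)-\nabla\tilde f(z)\big)+\tfrac14\Lambda(y-z):\big(\nabla^2\tilde f(y)+\nabla^2\tilde f(z)\big).
$$
Then $\sum_i[\beta_i\cdot\nabla\tilde f+\frac12\mathsf C_{ii}:\nabla^2\tilde f](x_i)=n^{-1}\sum_{i\ne j}K(x_i,x_j)$, and $2\int K(\cdot,z)\,dz=\frac s2\Delta\tilde f+\mathsf Mf-\tilde f$. Expanding the double sum in $u_x$ gives the exact identity
$$
\mathbb E\sum_if(X_i)=\sum_i\mathsf Mf(x_i)+R_f(x),\qquad R_f=\sum_ib_i+n\iint K\,du_x\,du_x-\frac1n\sum_iK(x_i,x_i). \tag{S9}
$$
Let $x$ be good. Near a point $y$, the quantities $\delta^{-2}b_i$, $K$, and the derivatives of $K$ are bounded by a constant times $\int e^{-|y-z|}|\nabla^2p_{s/2}*f|(z)\,dz$. Applying (S2) in each variable yields
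$$
|R_f(x)|\lesssim n\delta^2\|\nabla^2p_{s/2}*f\|_{L^1}. \tag{S10}
$$

Call an initial law *admissible* if $\|u_{X^0}\|_*\le\delta^{5/4}$ outside an event of negligible probability.

**Lemma 4.** *Each of the following holds outside an event of negligible probability.*

*(a) If the initial positions are independent and $\|\mathbb Eu_{X^0}\|_*\le1$, then $\|u_{X^0}\|_*\lesssim\|\mathbb Eu_{X^0}\|_*+\delta^2$.*

*(b) For an admissible law, $\|u_{X^t}\|_*\lesssim\|u_{X^0}\|_*+\delta^2n^\gamma$ for all $t\le\exp(n^\gamma)$.*

*Proof.* Replace each function in the definition of $\|u\|_*$ by its multilinear interpolant on a grid of mesh $\asymp\delta^2$. This costs $O(\delta^2(1+\|u\|_*))$. The interpolant is $O(1)$-Lipschitz, is supported in a ball of radius 2, and is a combination of $O(\delta^{-2d})$ tent functions with bounded coefficients. The total number of tents is moderate.

By Bernstein's inequality, $u_{X^0}$ evaluated on a tent is within $n^{-1/4}$ of its mean, except with probability $2e^{-\sqrt n/C}$. Since $\delta^{-2d}n^{-1/4}\le\delta^2$, this proves (a).

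For (b), let $f$ be $O(1)$-Lipschitz and supported in $B(y_0,2)$, and put $f_\tau=\mathsf M^\tau f$. The function $m$ is even and Schwartz, with $|m(q)|\le e^{-c_0|q|^2}$. Hence the functions $m(q/\sqrt\tau)^\tau$, $\tau\ge1$, are bounded in the Schwartz class. It follows that
$$
|f_\tau|+(1+\tau)^{1/2}|\nabla f_\tau|+(1+\tau)|\nabla^2p_{s/2}*f_\tau|\lesssim\omega_\tau,
$$
where $\omega_\tau$ is the periodization of $(1+\tau)^{-d/2}(1+|y-y_0|/\sqrt{1+\tau})^{-d-1}$. This weight has bounded supremum and integral, and $\omega_\tau(y+v)\le(1+|v|)^{d+1}\omega_\tau(y)$.

Iterate (S9). Up to and including the first time that the configuration is not good, (S2) and (S10) give
$$
|u_{X^t}(f)|\lesssim\|u_{X^0}\|_*+\delta^2\log(t+2)+|\mathcal M_t(f)|.
$$
Here $\mathcal M_t(f)$ is linear in $f$. It is the sum over $0\le\tau<t$ of the martingale differences
$$
\mathbf 1_{\{X^{t-\tau-1}\text{ good}\}}\Big(u_{X^{t-\tau}}(f_\tau)-\mathbb E\big[u_{X^{t-\tau}}(f_\tau)\mid X^{t-\tau-1}\big]\Big).
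$$

We use two standard inequalities, valid for $\nu\ge2$. For a standard Gaussian $W$, $\|F(W)-\mathbb EF(W)\|_\nu\lesssim\sqrt\nu\,\|\nabla F(W)\|_\nu$ [17]. For martingale differences $d_\tau$, $\|\sum d_\tau\|_\nu\lesssim\nu(\sum\|d_\tau\|_\nu^2)^{1/2}$ [18].

The first, with $\|\mathsf C\|\lesssim1$ and the properties of $\omega_\tau$, bounds the $\tau$-th difference in $L^\nu$ by $C\nu^{d+2}(n(1+\tau))^{-1/2}$. Taking $\nu=n^{3\gamma}$, the second gives $\|\mathcal M_t(f)\|_\nu\lesssim\varepsilon^{-1}n^{-1/2}$.

Apply this to $\delta^2$ times each tent. By Markov's inequality and a union bound over tents and times, outside a negligible event all interpolants satisfy
$$|\mathcal M_t(f)|\lesssim\delta^{-2d-2}\varepsilon^{-1}n^{-1/2}\le\delta^2 .$$
The resulting bound on $\|u_{X^t}\|_*$ is $o(\delta)$, so the configuration never ceases to be good. $\square$

In particular, the uniform start satisfies $\|u_{X^t}\|_*\le\delta^{3/2}$ at all times considered, outside a negligible event.

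The function $\|u_x\|_*$ is $\sqrt N$-Lipschitz in $x$. By mollifying it, we obtain a smooth, symmetric, translation-invariant cutoff $0\le\chi\le1$ with moderate gradient. It is supported on good configurations and equals 1 where $\|u_x\|_*\le\delta/2$.

## D. Relaxation to the steady state

Put $T=\lceil n^{3\gamma}L^2\rceil$, so that $4T\le nL^2$. Given a final time $t$ and smooth symmetric functions $G_\tau$, let
$$
E_\tau=\mathbb E|\nabla G_\tau(X^{t-\tau})|^2 .
$$
Let $D_\tau$ be the expectation of $\mathcal D$ for $G=G_\tau$ and $x=X^{t-\tau-1}$, restricted to good $x$.

Suppose that $G_{\tau+1}=\chi PG_\tau$, with $\|G_0\|_\infty$ and $E_0$ moderate. By Lemma 4, the term containing $\nabla\chi$ is negligible in $L^2$. Theorem 2 then gives, up to negligible errors,
$$
E_{\tau+1}+\kappa D_\tau\le E_\tau,\qquad \mathbb E\operatorname{Var}\big(G_\tau(X^{t-\tau})\mid X^{t-\tau-1}\big)\lesssim(1+c)E_\tau+D_\tau. \tag{S11}
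$$
Below, such errors accumulate only additively over moderately many steps, and we omit them.

**Proof of Corollary 2.** Normalize $\|F\|_\infty=1$. We may assume $\mathbb E|\nabla F(X^t)|^2\le1$. Take $G_0=\chi F$. Up to a negligible term, $F(X^t)-G_t(X^0)$ is a sum of martingale differences. By (S11), its second moment is $\lesssim\sum_\tau D_\tau\le E_0/\kappa$. $\square$

Say that $G$ *has wave vector $p$* if $G(x+z)=e^{ip\cdot z}G(x)$ when all particles are translated by $z$. The operator $\chi P$ preserves this property.

**Lemma 5.** *Let $G_\tau$ be as above, with wave vector $p$.*

*(a) If $p=0$, the initial law is admissible, and $t=T$, then $E_T$ is negligible.*

*(b) If $0<|p|\le n^{1/8}$, the start is uniform, and $T\le t\le4T$, then $\mathbb E|G_T(X^{t-T})|^2$ is negligible.*

*Proof.* Put $U_\tau=\mathbb E|G_\tau(X^{t-\tau})|^2$. Apply Lemma 1(c) with $r=1/L$, for which only $q=0$ contributes. Since $\sum_i\nabla_iPG_\tau=ip\,PG_\tau$, (S8) gives
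$$
E_{\tau+1}\lesssim L^2D_\tau+|p|^2U_{\tau+1}/N .
$$
In case (a), the last term vanishes. In case (b), $G_t(X^0)$ has mean zero, so the Poincaré inequality on $\mathbb T^N$ gives $U_t\lesssim L^2E_t$. Then (S11) gives $U_\tau\lesssim(L^2+t)E_\tau\lesssim TE_\tau$. As $d\ge2$, we have $|p|^2T/N=o(1)$, and the last term can be absorbed.

In both cases, (S11) now gives $(1+1/(CL^2))E_{\tau+1}\le E_\tau$. Hence $E_T$ is negligible, and in case (b) so is $U_T$. $\square$

**Lemma 6.** *Let $F$ be smooth, symmetric, and translation-invariant, with $\|F\|_\infty$ and $\|\nabla F\|_\infty$ moderate. For the uniform start, $\mathbb EF(X^t)$ is independent of $t\in[T,\exp(n^\gamma)]$ up to a negligible error.*

*Proof.* Let $G=(\chi P)^T(\chi F)$. Then $\mathbb EF(X^t)-\mathbb EG(X^{t-T})$ is negligible. It suffices to show that $G(x')-G(x)$ is negligible whenever $\|u_x\|_*,\|u_{x'}\|_*\le\delta^{3/2}$.

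Choose independent uniform times $t_i\in[0,1]$. Move particle $i$ from $x_i$ to $x_i'$ at constant speed along a shortest path during $[t_i,t_i+1/N]$. At each instant, the positions are independent, and $\mathbb Eu$ is within $O(1/n)$ of a convex combination of $u_x$ and $u_{x'}$. By Lemma 4(a), the law at each instant is admissible. By Lemma 5(a), $\nabla G$ is negligible in $L^2$ under that law. The speed is moderate, so integrating along the path proves the claim. $\square$

## E. Fluctuations of local observables

From now on the start is uniform. A *local observable* is a smooth symmetric function $h$ such that $\nabla_ih(x)=0$ unless $x_i\in B(0,2)$, and such that $|h|\le n$ and $|\nabla_ih|\le1$ at good configurations. Its Fourier modes are
$$
\Phi_p(x)=\int_{\mathbb T}e^{ip\cdot z}h(x-z)\,dz .
$$
The function $\Phi_p$ has wave vector $p$, and $|\chi\Phi_p|\le N$.

Since $\sum_i\nabla_ih(x-z)=-\nabla_z[h(x-z)]$, every $w$ and every smooth field $\phi$ satisfy
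$$
\sum_iw_i\cdot\nabla_i\Phi_p=\int e^{ip\cdot z}\sum_i\nabla_ih(x-z)\cdot(w_i-\phi(z))\,dz+\int h(x-z)\operatorname{div}(e^{ip\cdot z}\phi)\,dz .
$$
Let $x$ be good. Taking $\phi=\tilde w$ from Lemma 1(b), and then $\phi=0$, gives
$$
\Big|\sum_iw_i\cdot\nabla_i\Phi_p\Big|\lesssim\sqrt N\big(\mathcal E(w)^{1/2}+|p||w|\big),\qquad|\nabla\Phi_p|^2\lesssim N. \tag{S12}
$$
Taking an $r$-test field $\phi$ and $w_i=\phi(x_i)$ gives
$$
|\nabla\Phi_p|_r^2\lesssim r^2N+\frac1N\sum_{|q|\le r}|p+q|^2|\Phi_{p+q}|^2. \tag{S13}
$$

**Proposition 1.** *Let $0<|p|\le n^{1/8}$, $2T\le t\le4T$, $0<\lambda\le1$, and $|a_\tau|\le e^{-\lambda\tau}$, with $a_\tau=0$ for $\tau\ge T$. Suppose that $A\ge1$ satisfies*
$$
|p'|^2\,\mathbb E|\chi\Phi_{p'}(X^{t-\tau})|^2\le AnN\quad\text{whenever }|p'-p|\le1\text{ and }a_\tau\ne0. \tag{S14}
$$
*Then*
$$
\mathbb E\Big|\sum_\tau a_\tau\,\chi\Phi_p(X^{t-\tau})\Big|^2\lesssim\varepsilon^{-3}AN\Big(1+\frac{|p|^2}\lambda\Big)\frac{1+c+\lambda}{\lambda^2}.
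$$

*Proof.* Set $G_0=a_0\chi\Phi_p$ and $G_{\tau+1}=\chi(a_{\tau+1}\Phi_p+PG_\tau)$. These functions are moderate. By (5) and (S12), so are the $E_\tau$. Up to a negligible error, the sum in the proposition telescopes to
$$
\sum_{\tau<2T}\big[G_\tau(X^{t-\tau})-PG_\tau(X^{t-\tau-1})\big]+G_{2T}(X^{t-2T}).
$$
The last term is negligible by Lemma 5(b), applied to $G_T$ at time $t-T$. The other terms are orthogonal. By (6), it remains to bound
$$\sum_{\tau<2T}\big[(1+c)E_\tau+D_\tau\big].$$

*Energy estimate.* Expanding the square and using (5), (S8), and (S12) gives
$$
E_{\tau+1}+\kappa D_\tau\le E_\tau+Ce^{-\lambda\tau}\sqrt N\big(\sqrt{D_\tau}+|p|\sqrt{E_\tau}\big)+Ce^{-2\lambda\tau}N .
$$
Put $I_0=AN(1+|p|^2/\lambda)/\lambda^2$. Summing from any $\tau_0$ and applying Young's inequality, we obtain
$$
\sup_{\tau\ge\tau_0}E_\tau+\sum_{\tau\ge\tau_0}D_\tau\lesssim E_{\tau_0}+\lambda e^{-2\lambda\tau_0}I_0\lesssim E_{\tau_0}+\frac{I_0}{\tau_0+1}. \tag{S15}
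$$
Since $E_0\lesssim N$, the case $\tau_0=0$ gives $\sup E_\tau+\sum D_\tau\lesssim\lambda I_0$. This already suffices when $c=-1$.

*Fourier splitting.* Let
$$I=\varepsilon^{-2}I_0+\max_{\tau\le L^2}(\tau+1)E_\tau .$$
We show that $I\lesssim\varepsilon^{-2}I_0$. For $\tau\le L^2$, (S15) and Cauchy–Schwarz on dyadic intervals give
$$
\sum_{\tau'<\tau}\sqrt{D_{\tau'}}\lesssim\sqrt I\log L,\qquad\sum_{\tau'<\tau}\sqrt{E_{\tau'}}\lesssim\sqrt{I\tau}.
$$

Let $b\ge1$ be a constant to be chosen. Suppose $b^2\varepsilon^{-2}\le\tau\le L^2$, and put $r=b/\sqrt\tau\in[1/L,\varepsilon]$. There are $O((rL)^d)$ frequencies with $|q|\le r$. Since $d\ge2$, (S13) and (S14) give
$$\mathbb E\big[\chi^2|\nabla\Phi_p|_r^2\big]\lesssim r^2N+Ar^dN\lesssim Ar^2N$$
at every time $t-\tau'$ with $a_{\tau'}\ne0$. Iterating Lemma 3 with Minkowski's inequality, we get for all $\tau'\le\tau$
$$
\big(\mathbb E|\nabla G_{\tau'}(X^{t-\tau'})|_r^2\big)^{1/2}\lesssim\frac{r\sqrt{AN}}\lambda+\varepsilon r\sqrt I\log L+\varepsilon r^2\sqrt{I\tau}\lesssim\varepsilon r(b+\log L)\sqrt I .
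$$
By Lemma 1(c), (S8), and (S12), for $\tau'<\tau$,
$$
E_{\tau'+1}\lesssim r^{-2}\big(D_{\tau'}+e^{-2\lambda\tau'}N\big)+\varepsilon^2r^2(b+\log L)^2I .
$$
By (S15), the average of $D_{\tau'}+e^{-2\lambda\tau'}N$ over $\tau/2\le\tau'<\tau$ is $O(I/\tau^2)$. Choose $\tau'$ at which this quantity is at most its average, and apply (S15) with $\tau_0=\tau'+1$. This gives
$$
(\tau+1)E_\tau\le C\big[b^{-2}+\varepsilon^2b^2(b+\log L)^2\big]I,
$$
with $C$ independent of $b$. Since $\varepsilon\log L\to0$, we can fix $b$ so that the right side is at most $I/2$ for large $n$.

For $\tau<b^2\varepsilon^{-2}$, the energy estimate gives $(\tau+1)E_\tau\lesssim\varepsilon^{-2}I_0$ directly. Hence $I\lesssim\varepsilon^{-2}I_0$.

Finally, (S15) gives $E_\tau\lesssim I/L^2$ for $\tau>L^2$. Thus $\sum_{\tau<2T}E_\tau\lesssim I(\log L+n^{3\gamma})\lesssim\varepsilon^{-3}I_0$, which completes the proof. $\square$

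**Removing the hypothesis (S14).** Fix $t\in[2T,4T]$, and let
$$\Omega=\sup_{p\ne0}e^{-|p|}\,\mathbb E|\chi\Phi_p(X^t)|^2/N\le N .$$
Apply Proposition 1 with $\lambda=1$, with $a_0=1$ the only nonzero weight, and with $A=1+(1+|p|)^2e^{|p|+1}\Omega/n$. The terms of the supremum with $|p|\le n^{1/8}$ are then $\lesssim\varepsilon^{-3}(1+n^{-1/2}\Omega)$. The other terms are at most $Ne^{-n^{1/8}}\le1$.

Since $\varepsilon^{-3}n^{-1/2}\to0$, we get $\Omega\lesssim\varepsilon^{-3}$. Consequently, **for $3T\le t\le4T$, Proposition 1 holds with $A=Ce^{2|p|}$.**

## F. Structure factor

Put $k_*=\min(|k|,1)$ and $Q(k)=(1-m(k)^2)S_{\rm lin}(k)$. Then
$$
Q(k)=e^{-s|k|^2}\Big[\big(e^{s|k|^2}-1-s|k|^2\big)+(1+c)s|k|^2+|c|\,k\cdot(sI-\hat\Lambda(k))k\Big].
$$
All three terms are nonnegative, so $Q\asymp k_*^2(1+c+k_*^2)$. Since $1-m^2\asymp k_*^2$,
$$
S_{\rm lin}(k)\asymp1+c+k_*^2\gtrsim L^{-2}. \tag{S16}
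$$
Negligible errors are therefore also negligible relative to $S_{\rm lin}$.

**The noise.** Let $x$ be good, and put $v_{ij}=k\cdot\Lambda_{ij}k/n$ and $v_i=\sum_{j\ne i}v_{ij}$. The Gaussian characteristic function gives
$$
\operatorname{Var}\rho_k(X)=\sum_i(1-e^{-v_i})+\sum_{i\ne j}\cos\big(k\cdot(x_i+\beta_i-x_j-\beta_j)\big)\,e^{-(v_i+v_j)/2}\,(e^{cv_{ij}}-1).
$$
For $|k|\le1$, subtract $v_i$ from each term of the first sum and $cv_{ij}$ from each term of the second. The subtracted terms total
$$(1+c)\sum_iv_i=(1+c)Ns|k|^2(1+O(\delta)).$$
The remaining terms of the two sums are, respectively,
$$
1-e^{-s|k|^2}-s|k|^2+O(\delta|k|^4)\quad\text{and}\quad cv_{ij}\big[e^{-s|k|^2}\cos(k\cdot(x_i-x_j))-1+O(\delta|k|^2)\big].
$$
Passing to integrals costs $O(\delta|k|^4N)$. For $|k|\ge1$, no subtraction is needed, because the Gaussian factors absorb all powers of $|k|$. In both cases,
$$
\operatorname{Var}\rho_k(X)=NQ(k)\,(1+O(\delta)). \tag{S17}
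$$

**The nonlinear remainder.** For $f=e^{ik\cdot y}$, (S9) reads $P\rho_k=m(k)\rho_k+R_f$. Define
$$
h_0(x)=\sum_i\vartheta(x_i)b_i+n\iint\vartheta(y)K(y,z)\,u_x(dy)\,u_x(dz)-\frac1n\sum_i\vartheta(x_i)K(x_i,x_i).
$$
A translation by $z$ multiplies $b_i$ and $K$ by $e^{ik\cdot z}$. Hence $R_f(x)=\int e^{ik\cdot z}h_0(x-z)\,dz$. Explicitly,
$$
b_i=e^{ik\cdot x_i-s|k|^2/2}\,(e^{\eta_i}-1-\eta_i),\qquad\eta_i=ik\cdot\beta_i-\tfrac12k\cdot(\mathsf C_{ii}-sI)k .
$$
At good configurations, $\eta_i$, $\nabla_i\eta_i$, and $\nabla_j\eta_i$ for $j\ne i$ are bounded by $C(|k|+|k|^2)$ times $\delta$, $1$, and $1/n$, respectively. The kernel $K$ and its derivatives of bounded order are $O(k_*^2e^{-s|k|^2/4})$. With (S2), these bounds give
$$
|h_0|/n+|\nabla_jh_0|\lesssim\delta k_*^2e^{-s|k|^2/4}.
$$
Thus, for some local observable,
$$
R_f=C\delta k_*^2e^{-s|k|^2/4}\,\Phi_k. \tag{S18}
$$

**Proof of Theorem 1.** If $|k|>n^{1/8}$, then $m(k)$ is negligible, and so is $P\rho_k$ at good configurations. The claim follows from (S17), applied to the last step.

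Let $|k|\le n^{1/8}$. By Lemma 6 with $F=|\rho_k|^2/N$, it suffices to take $t=4T$. Writing $m=m(k)$,
$$
\rho_k(X^t)=m^T\rho_k(X^{t-T})+\sum_{\tau<T}m^\tau\big[\rho_k(X^{t-\tau})-P\rho_k(X^{t-\tau-1})\big]+\sum_{\tau<T}m^\tau R_f(X^{t-1-\tau}).
$$
The first term is negligible. The second is a sum of orthogonal terms, and by (S17) its second moment is
$$
\frac{NQ(k)}{1-m^2}(1+O(\delta))=NS_{\rm lin}(k)(1+O(\delta)).
$$
In the third term, insert $\chi$ at negligible cost. Use (S18) and Proposition 1 at time $t-1$, with $p=k$, $a_\tau=m^\tau$ for $\tau<T$, $\lambda=c_0k_*^2$, and $A=Ce^{2|k|}$. Its second moment is at most a constant times
$$
\delta^2k_*^4e^{-s|k|^2/2}\cdot\varepsilon^{-3}e^{2|k|}N(1+|k|^2)\,\frac{1+c+k_*^2}{k_*^4}\lesssim\varepsilon^2NS_{\rm lin}(k).
$$
The triangle inequality in $L^2$ gives $S_t(k)=S_{\rm lin}(k)(1+O(\varepsilon))$. Since $\varepsilon=o(n^{-\gamma})$, the theorem follows. $\square$

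**Proof of Corollary 1.** The first claim follows from Theorem 1 and (S16). For a ball $B$ of radius $R$, translation invariance gives
$$\operatorname{Var}N_R=nL^{-d}\sum_{k\ne0}S_t(k)|\hat{\mathbf 1}_B(k)|^2 .$$
By Parseval's identity, $L^{-d}\sum_{k\ne0}|\hat{\mathbf 1}_B|^2=|B|(1-|B|/L^d)\asymp R^d$. Since $k_*^2\asymp1-\hat\vartheta(k)$,
$$
L^{-d}\sum_kk_*^2|\hat{\mathbf 1}_B(k)|^2\asymp\iint\vartheta(y-z)\,|\mathbf 1_B(y)-\mathbf 1_B(z)|^2\,dy\,dz\asymp R^{d-1}.\qquad\square
$$

**Proof of Corollary 3.** We have
$$
\operatorname{Tr}\nabla^2U=\sum_{i\ne j}\Delta V(x_i-x_j)=L^{-d}\sum_k|k|^2\hat V(k)\,\big(N-|\rho_k|^2\big).
$$
Take expectations and apply Theorem 1, using $S_{\rm lin}\lesssim1$ and $L^{-d}\sum_k|k|^2|\hat V(k)|\lesssim1$. $\square$
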